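\documentclass[12pt]{article}

\usepackage[margin=.75in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\renewenvironment{proof}{\noindent {\bf Proof:}}{\hfill{$\blacksquare$}\par\medskip}
\numberwithin{equation}{section}
\newcommand{\Lop}{\mathcal{L}}

\title{A Short Proof of the Spectra of a Test Matrix\\ for an Inverse Eigenvalue Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For each $n\ge 2$, Gladwell, Jones and Willms gave an explicit symmetric tridiagonal matrix of order $n$ with eigenvalues $0,2,\dots,2n-2$, whose leading principal submatrix has eigenvalues $1,3,\dots,2n-3$. We deduce both spectra from one binomial expansion. Up to diagonal similarity, the two matrices represent a single difference operator, acting on even and on odd polynomials respectively, and this operator is triangular on the powers of $x$. The proof uses no induction on $n$, no eigenvectors and no previously known spectrum.
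\end{abstract}

\section{Introduction}

Hochstadt's inverse eigenvalue problem \cite{hoch} prescribes real numbers
\begin{equation}\label{interlace}
\lambda_1<\lambda_1^o<\lambda_2<\cdots<\lambda_{n-1}^o<\lambda_n
\end{equation}
and asks for a real symmetric tridiagonal matrix $B$ of order $n$ with $\lambda(B)=(\lambda_i)_1^n$ and $\lambda(B^o)=(\lambda_i^o)_1^{n-1}$. Throughout, $\lambda(\cdot)$ denotes the spectrum, and the superscript $o$ on a matrix means that its last row and column have been removed. A solution exists, and only the signs of its off-diagonal entries are left undetermined (see \cite{ipv}, Chapter 4).

Algorithms for computing $B$, such as that of de Boor and Golub \cite{bg}, are best tested on data for which the answer is known exactly. Gladwell, Jones and Willms \cite{gjw} supplied such an example in every order $n\ge2$: a matrix $A(n)$ with
$$\lambda(A(n))=\{0,2,\dots,2n-2\},\qquad \lambda(A^o(n))=\{1,3,\dots,2n-3\}.$$
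Their proof is an induction on $n$, each step of which calls for a bidiagonal factorization and two explicit similarity transformations. They also report a longer proof by De Serre Rothney \cite{asr}, based on the spectral properties of the Kac--Sylvester matrix.

Our aim is a proof in which the eigenvalues are simply read off the diagonal of a triangular matrix. It is given in full in \S2. In \S3 we compare it with the other routes to the theorem and credit its classical ingredients. In \S4 we check the spring-mass solution of \cite{gjw}, again without induction.

\section{Main Result}

For $n\ge2$, the matrix $A(n)$ of \cite{gjw} is the $n\times n$ symmetric tridiagonal matrix defined by
\begin{align*}
a_{ii}&=n-1, & i&=1,\dots,n,\\
a_{i,i+1}&=\tfrac12\sqrt{i(2n-i-1)}, & i&=1,\dots,n-2,\\
a_{n-1,n}&=\sqrt{n(n-1)/2}.
\end{align*}

\begin{thm}[Gladwell, Jones and Willms]\label{main}
For every $n\ge2$, the spectrum of $A(n)$ is $\{0,2,\dots,2n-2\}$ and the spectrum of $A^o(n)$ is $\{1,3,\dots,2n-3\}$.
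\end{thm}

\begin{proof}
For a polynomial $f$, put
\begin{equation}\label{op}
(\Lop f)(x)=x\,\frac{f(x+1)-f(x-1)}{2}-(n-1)\,\frac{f(x+1)-2f(x)+f(x-1)}{2}.
\end{equation}
By the binomial theorem,
\begin{equation}\label{tri}
\Lop x^k=kx^k+(\text{a linear combination of the lower powers } x^{k-2},x^{k-4},\dots).
\end{equation}
So $\Lop$ acts triangularly on each of the spaces
$$E=\operatorname{span}\{1,x^2,\dots,x^{2n-2}\},\qquad O=\operatorname{span}\{x,x^3,\dots,x^{2n-3}\},$$
with eigenvalues $0,2,\dots,2n-2$ on $E$ and $1,3,\dots,2n-3$ on $O$.

Now describe $f$ by its values $f_i=f(n-i)$. By interpolation in the variable $x^2$, the values $f_1,\dots,f_n$ are coordinates on $E$, and $f_1,\dots,f_{n-1}$ are coordinates on $O$. Setting $x=n-i$ in \eqref{op} gives
\begin{equation}\label{rows}
(\Lop f)_i=-\frac{i-1}{2}\,f_{i-1}+(n-1)f_i-\frac{2n-i-1}{2}\,f_{i+1},\qquad i=1,\dots,n-1,
\end{equation}
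in which $f_0$ has coefficient zero. On $E$ we have $f(-1)=f(1)$, so setting $x=0$ gives
\begin{equation}\label{last}
(\Lop f)_n=-(n-1)f_{n-1}+(n-1)f_n.
\end{equation}
Thus $\Lop$ is represented on $E$ by the tridiagonal matrix $P$ with rows \eqref{rows} and \eqref{last}. On $O$ we have $f_n=f(0)=0$, so there $\Lop$ is represented by $P^o$.

Finally, $p_{ii}=a_{ii}$, and $p_{i,i+1}\,p_{i+1,i}=a_{i,i+1}^2$: this product is $\frac{2n-i-1}{2}\cdot\frac i2$ for $i\le n-2$, and $\frac n2\cdot(n-1)$ for $i=n-1$. By expansion along the last row, the characteristic polynomial of a tridiagonal matrix depends only on its diagonal and on these products. Hence $A(n)$ has the spectrum of $P$, and $A^o(n)$ has that of $P^o$.
\end{proof}

\section{Discussion}

In matrix language, the proof says that Vandermonde matrices bring $P$ and $P^o$ to triangular form. For $n=3$, the two identities are
$$
\begin{bmatrix}2&-2&0\\-\frac12&2&-\frac32\\0&-2&2\end{bmatrix}
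\begin{bmatrix}1&4&16\\1&1&1\\1&0&0\end{bmatrix}
=\begin{bmatrix}1&4&16\\1&1&1\\1&0&0\end{bmatrix}
\begin{bmatrix}0&-2&-2\\0&2&-8\\0&0&4\end{bmatrix},
$$
$$
\begin{bmatrix}2&-2\\-\frac12&2\end{bmatrix}
\begin{bmatrix}2&8\\1&1\end{bmatrix}
=\begin{bmatrix}2&8\\1&1\end{bmatrix}
\begin{bmatrix}1&-5\\0&3\end{bmatrix}.
$$
In general, the coefficient of $x^{k-2j}$ in \eqref{tri} is $\binom{k}{2j+1}-(n-1)\binom{k}{2j}$ for $1\le j\le k/2$, but the proof never needs these numbers.

The argument also explains the shape of the theorem. The two spectra interlace uniformly because they are the even and the odd degrees. The last off-diagonal entry of $A(n)$ departs from the pattern of the others, by a factor $\sqrt2$, because the two neighbours $f(1)$ and $f(-1)$ of $f(0)$ merge in \eqref{last}.

A shift and a scaling recover the general family of \cite{gjw}.

\begin{cor}
Let $n\ge 2$, let $a_o$ and $c$ be real, and put $W_n=a_oI+c\,SA(n)S$, where $S=\operatorname{diag}(1,-1,\dots,(-1)^{n-1})$. Then
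$$\lambda(W_n)=\{a_o+2cj\}_{j=0}^{n-1},\qquad \lambda(W_n^o)=\{a_o+c+2cj\}_{j=0}^{n-2}.$$
\end{cor}

\begin{proof}
Since $S$ is diagonal and $S^2=I$, the matrices $W_n$ and $W_n^o$ are similar to $a_oI+cA(n)$ and $a_oI+cA^o(n)$. Apply Theorem \ref{main}.
\end{proof}

The ingredients of our proof are classical. The operator $\Lop$ is the difference operator of the symmetric Krawtchouk polynomials, written in a centred variable \cite{kls}. On the integers $|x|\le n-1$, the operator $I-\Lop/(n-1)$ is the transition operator of the Ehrenfest urn with $2n-2$ balls, studied by Kac \cite{kac}. Obtaining the eigenvalues of such an operator from leading coefficients is a standard step in the theory of discrete orthogonal polynomials \cite{nsu}. That theory also contains $P$, which is twice the recurrence matrix of the Hahn polynomials with both parameters equal to $-\frac12$ \cite{kls}. (We recall a remark on the Hahn connection in the journal version of \cite{gjw}; our comparisons are with the arXiv version.) What we contribute is the observation that the leading-coefficient step, applied to even and odd polynomials separately, is by itself enough to prove Theorem \ref{main}. We have not found this proof in the literature.

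The link with the Kac--Sylvester matrix is due to De Serre Rothney \cite{asr}, whose argument we know only through its description in \cite{gjw}. The shortest route we can assemble from the literature also passes through that matrix, and it is the closest relative of ours. Let $J$ be the symmetric tridiagonal matrix of order $2n-1$ with diagonal entries $n-1$ and off-diagonal entries $\frac12\sqrt{i(2n-i-1)}$, $i=1,\dots,2n-2$. This is a symmetrized, scaled and shifted Kac--Sylvester matrix. There are then three things to prove.
\begin{enumerate}
\item[(a)] The spectrum of $J$ is $\{0,1,\dots,2n-2\}$. This is Sylvester's determinant. It is usually proved by induction with row and column operations, or by exhibiting eigenvectors through a generating function; see \cite{tt,ek,holtz}, and \cite{cas} for the history.
\item[(b)] On vectors that are symmetric, or antisymmetric, under reversal, $J$ acts as $A(n)$, or as $A^o(n)$, respectively.
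\item[(c)] The even eigenvalues belong to the first class and the odd ones to the second. This comes from interlacing, or from the symmetry of the explicit eigenvectors.
\end{enumerate}
For (b) and (c) in the setting of general persymmetric Jacobi matrices, see Genest, Tsujimoto, Vinet and Zhedanov \cite{gtvz}, Lemma 3.3 and its proof.

Our proof keeps the symmetry behind (b), as the distinction between even and odd polynomials. It replaces both (a) and (c) by the single line \eqref{tri}, in which the eigenvalue and the parity are the same exponent $k$. The larger matrix $J$ is never formed, and no generating function or eigenvector has to be found and verified. Compared with \cite{gjw}, the induction, the factorization and the two similarity matrices with square-root entries all disappear.

\section{A Spring-Mass Model Problem}

Consider a chain of $n\ge2$ masses $m_1,\dots,m_n$. A spring of stiffness $k_1$ ties $m_1$ to a wall, and for $i\ge2$ a spring of stiffness $k_i$ joins $m_{i-1}$ to $m_i$. Put $k_{n+1}=0$, let $M=\operatorname{diag}(m_1,\dots,m_n)$, and let $C$ be the symmetric tridiagonal matrix with $c_{ii}=k_i+k_{i+1}$ and $c_{i,i+1}=-k_{i+1}$. The squared natural frequencies are the eigenvalues of $G=M^{-1}C$ when the last mass is free, and those of $G^o$ when it is held fixed.

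The values found by a second induction in \cite{gjw} can be written, with a scale factor $\kappa>0$, as
\begin{align*}
k_i&=\kappa\,(i-1)!\,(2n-i)!, & i&=1,\dots,n,\\
m_i&=2\kappa\,(i-1)!\,(2n-i-1)!, & i&=1,\dots,n-1,\\
m_n&=\kappa\,((n-1)!)^2.
\end{align*}
The last step of our proof verifies them directly. We have
$$\frac{k_i}{m_i}=\frac{2n-i}{2},\qquad \frac{k_{i+1}}{m_i}=\frac i2\qquad(i=1,\dots,n-1),\qquad\frac{k_n}{m_n}=n.$$
Therefore $g_{ii}=n$ for all $i$, and
$$g_{i,i+1}\,g_{i+1,i}=\frac{k_{i+1}}{m_i}\cdot\frac{k_{i+1}}{m_{i+1}}=a_{i,i+1}^2,\qquad i=1,\dots,n-1.$$
So $G$ and $G^o$ have the spectra of $A(n)+I$ and $A^o(n)+I$. By Theorem \ref{main}, the squared frequencies are $1,3,\dots,2n-1$ for the free end and $2,4,\dots,2n-2$ for the fixed end.

\section{Conclusion}

For every $n\ge2$, the test matrix $A(n)$ and its leading principal submatrix are, up to diagonal similarity, the even and odd parts of the operator \eqref{op}. Describing a polynomial by its values makes this operator tridiagonal, and describing it by its coefficients makes the operator triangular. Comparing the two descriptions gives both spectra, and with them the family $W_n$ and the frequencies of the spring-mass chain.

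\begin{thebibliography}{99}

\bibitem{cas} K. Castillo. Remark on the eigenvalues of a tridiagonal matrix in biogeography. arXiv:2310.04554, 2023.

\bibitem{bg} C. de Boor and G. H. Golub. The numerically stable reconstruction of a Jacobi matrix from spectral data. {\em Linear Algebra Appl.}, 21:245--260, 1978.

\bibitem{asr} A. De Serre Rothney. Eigenvalues of a special tridiagonal matrix. Undergraduate research project, Bishop's University, 2013.

\bibitem{ek} A. Edelman and E. Kostlan. The road from Kac's matrix to Kac's random polynomials. In {\em Proceedings of the 1994 SIAM Applied Linear Algebra Conference}, pages 503--507, 1994.

\bibitem{gtvz} V. X. Genest, S. Tsujimoto, L. Vinet and A. Zhedanov. Persymmetric Jacobi matrices, isospectral deformations and orthogonal polynomials. arXiv:1605.00708, 2016.

\bibitem{ipv} G. M. L. Gladwell. {\em Inverse Problems in Vibration}. Martinus Nijhoff, 1986.

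\bibitem{gjw} G. M. L. Gladwell, T. H. Jones and N. B. Willms. A test matrix for an inverse eigenvalue problem. {\em J. Appl. Math.}, 2014, Article ID 515082. arXiv:1402.5890.

\bibitem{hoch} H. Hochstadt. On some inverse problems in matrix theory. {\em Arch. Math.}, 18:201--207, 1967.

\bibitem{holtz} O. Holtz. Evaluation of Sylvester type determinants using block-triangularization. In {\em Advances in Analysis}, pages 395--405. World Scientific, 2005.

\bibitem{kac} M. Kac. Random walk and the theory of Brownian motion. {\em Amer. Math. Monthly}, 54:369--391, 1947.

\bibitem{kls} R. Koekoek, P. A. Lesky and R. F. Swarttouw. {\em Hypergeometric Orthogonal Polynomials and Their $q$-Analogues}. Springer, 2010.

\bibitem{nsu} A. F. Nikiforov, S. K. Suslov and V. B. Uvarov. {\em Classical Orthogonal Polynomials of a Discrete Variable}. Springer, 1991.

\bibitem{tt} O. Taussky and J. Todd. Another look at a matrix of Mark Kac. {\em Linear Algebra Appl.}, 150:341--360, 1991.

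\end{thebibliography}

\end{document}
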